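\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\EE{\mathsf{E}}
\def\V{\mathcal{V}}
\def\Q{\mathcal{Q}}
\def\En{\mathcal{E}}
\def\val{\mathrm{val}}
\newcommand{\pf}[1]{\par\noindent\underline{Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$\bigskip}

\begin{document}

\title{Constrained impulse control and an inventory model with\\ two discount rates: thresholds for randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
Piunovskiy recently solved a deterministic lost-sales inventory problem with a budget on the discounted holding cost, and found a non-randomized optimal strategy for every budget. We study how far this conclusion extends when the objective is discounted at rate $\alpha$ and the constraint at rate $\gamma$. It holds for all data if $\alpha\le\gamma\le2\alpha$. It holds for $2\alpha<\gamma<3\alpha$ if the discounting over one full storage cycle is weak enough, depending on $\gamma/\alpha$. If $\gamma<\alpha$ or $\gamma\ge3\alpha$, it fails for every finite capacity once the setup cost is small. For $\gamma>2\alpha$ and any finite capacity, a budget above a fixed multiple of the setup cost requires randomization exactly when it lies in a certain open set, independent of the setup cost. The density of this set at zero equals $\max\{0,\,1-4\alpha^2/(\gamma-\alpha)^2\}$.

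\section{Introduction}\label{sec1}

Impulse control problems with functional constraints are commonly treated by convex analysis. For a deterministic flow, under suitable conditions, this method gives an optimal randomized stationary strategy \cite{P,PZ1}, strong duality \cite{P,PZ3}, and an optimal mixture of $J+1$ deterministic strategies when there are $J$ constraints \cite{PZ3}. It does not tell whether the randomization is needed.

In the inventory model of \cite{P} it is not needed. There one minimizes the setup and shortage costs under a budget on the holding cost, and Theorem 5 of \cite{P} gives a deterministic optimal strategy for each budget. When the budget is tight, a pause at zero stock does the work of a lottery, since it multiplies all later costs by a common factor. This relies on the objective and the constraint sharing one discount rate. However, a physical budget, such as energy for cold storage, need not be discounted like money.

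We therefore keep the model, with demand rate $D$, capacity $L$, setup cost $K$ and discount rate $\alpha$, but discount the constraint at its own rate $\gamma$. This is still an instance of the general problem of \cite{P}. The answer is not monotone in $\gamma$.

\begin{center}
\begin{tabular}{l|l|l}
$\gamma/\alpha$ & Is randomization needed? & Theorem\\ \hline
$(0,1)$ & yes, for all small budgets, unless ordering never pays & \ref{t1}(a)\\
$[1,2]$ & no & \ref{t1}(b)\\
$(2,3)$ & no, if $\alpha L/D$ is small enough & \ref{t2}\\
$[3,\infty)$ & yes, for some budgets, for every $L$ and all small $K$ & \ref{t3}(a,b)
\end{tabular}
\end{center}

The main result, Theorem \ref{t3}, also measures the failure. Let $\gamma>2\alpha$, let $K\downarrow0$, and then let $x\downarrow0$. Whatever the capacity, the proportion of budgets in $(0,x)$ that require randomization tends to
$$\max\Big\{0,\;1-\frac{4\alpha^2}{(\gamma-\alpha)^2}\Big\}.$$
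For $\gamma=5\alpha$, for instance, the proportion is $3/4$.

The closest earlier work is the following.
\begin{itemize}
\item The case $\gamma=\alpha$, with $L$ large enough, is solved explicitly in \cite{P}.
\item Finite constrained Markov decision processes with several discount factors were studied in \cite{FS}, where the amount of randomization is bounded from above. An example in which deterministic stationary strategies do not suffice for a gradual-impulsive problem is in \cite{PZ2}.
\item Deterministic strategies suffice for atomless discounted models \cite{FP}. That theorem does not cover a deterministic flow with a fixed initial state.
\item Several tools are borrowed. Ordering only at zero stock goes back to \cite{WW}, and a first-order recursion for order times was used in \cite{Don}. The non-crossing property of minimizing sequences comes from the Frenkel--Kontorova model \cite{AL}. The invariant sector in Lemma \ref{l5} is the usual device for parabolic fixed points, cf.\ \cite{Hak}. All that we need is proved below.
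\end{itemize}
To our knowledge, the threshold $3\alpha$ and the density formula have not appeared before.

Section \ref{sec2} states the problem, and Section \ref{sec3} reduces it to the iteration of a planar map. The two thresholds are treated in Sections \ref{sec4} and \ref{sec5}. All proofs are collected in the Appendix.

We write $|\Gamma|$ for the Lebesgue measure of $\Gamma\subset\RR$. The relation $u\sim v$ means $u/v\to1$, and $u\asymp v$ means that $u/v$ stays between two positive constants.

\section{Model description}\label{sec2}

The stock $x(t)\in[0,L]$, $0<L<\infty$, starts at zero and falls at rate $D$ while it is positive. An order of size $a\in[0,L]$ moves it from $x$ to $\min\{x+a,L\}$. A {\sl deterministic strategy} is a finite or infinite sequence of order times $0\le t_1\le t_2\le\ldots$ and order sizes. The dynamics involves no chance, so a general {\sl strategy} $\pi$ amounts to a probability distribution on such sequences. For positive $\alpha,\gamma,D,K,H$, put
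$$\V_0(\pi):=\EE^\pi\Big[K\sum_i e^{-\alpha t_i}+\int_0^\infty e^{-\alpha t}D\,\II\{x(t)=0\}\,dt\Big],\qquad
\V_1(\pi):=\EE^\pi\Big[\int_0^\infty e^{-\gamma t}Hx(t)\,dt\Big].$$
Given a budget $d>0$, the problem is
\begin{equation}\label{prob}
\mbox{minimize }\V_0(\pi)\mbox{ subject to }\V_1(\pi)\le d.
\end{equation}

\begin{definition}
Let $\val(d)$ be the infimum in (\ref{prob}), and $\val_{det}(d)$ the infimum over deterministic strategies. We call $d$ a {\sl gap budget} if $\val_{det}(d)>\val(d)$.
\end{definition}

By Lemma \ref{l1}(b) below, $d$ is a gap budget if and only if no deterministic strategy is optimal.

\begin{remark}
To put (\ref{prob}) in the single-rate form of \cite{P}, add the time $t$ to the state and take $Hxe^{(\alpha-\gamma)t}$ as the cost rate in the constraint.
\end{remark}

Measure time in units of $1/\alpha$, the stock and $\V_0$ in units of $D/\alpha$, and $\V_1$ in units of $HD/\alpha^2$. From now on, accordingly, $\alpha=D=H=1$, and $K$, $L$, $d$ stand for $\alpha K/D$, $\alpha L/D$, $\alpha^2d/(HD)$. Put
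$$\rho:=\frac\gamma\alpha,\qquad F(a):=\int_0^a e^{-\rho r}(a-r)\,dr,\qquad N_L:=\frac1{1-e^{-L}},\qquad d_L:=\frac{F(L)}{1-e^{-\rho L}}.$$

\section{Reformulation and auxiliary results}\label{sec3}

A {\sl schedule} is a finite or infinite sequence $0\le t_1\le s_1\le t_2\le s_2\le\ldots$ with $a_i:=s_i-t_i\le L$ and $\sum_ie^{-t_i}<\infty$. It orders $a_i$ units at time $t_i$, and they run out at time $s_i$. Thus
\begin{equation}\label{costs}
\V_0=1-\sum_i e^{-t_i}(1-K-e^{-a_i}),\qquad \V_1=\sum_ie^{-\rho t_i}F(a_i).
\end{equation}

\begin{lemma}\label{l1}
\begin{itemize}
\item[(a)] Any strategy with $\V_0<\infty$ can be replaced by a random schedule with the same $\V_0$ and no larger $\V_1$. The schedule is deterministic if the strategy is.
\item[(b)] The value $\val_{det}(d)$ is attained.
\item[(c)] If $d\ge d_L$ or $K\ge1-e^{-L}$, then $d$ is not a gap budget.
\end{itemize}
\end{lemma}

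In the rest of this section $\rho>1$, and
$$\lambda:=\frac{\rho-1}2,\qquad z(t):=e^{2\lambda t}.$$
The key observation is that changing the Lagrange multiplier is the same as moving the origin of time. A {\sl chain from} $t\in\RR$ is a sequence $t=t_0\le t_1\le\ldots$ with steps $a_i:=t_{i+1}-t_i\le L$ and $\sum_ie^{-t_i}<\infty$. It is {\sl full} if all its steps equal $L$. Put
$$N:=\sum_{i\ge0}e^{-(t_i-t)},\qquad Q:=\sum_{i\ge0}e^{-\rho(t_i-t)}F(a_i),\qquad y:=z(t)N+\rho Q.$$
We call $y$ the {\sl costate} of the chain. Shifted to start at zero, a chain is a schedule without shortages, with $\V_0=KN$ and $\V_1=Q$. The {\sl cost} of the chain is
$$\sum_{i\ge0}\big(e^{-t_i}+e^{-\rho t_i}F(a_i)\big)=e^{-\rho t}\big(z(t)N+Q\big).$$
Let $W(t)$ be the infimum of this cost over chains from $t$, and $\Q(t)$ the set of values of $Q$ for the optimal ones. For an optimal chain,
\begin{equation}\label{yQ}
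y=e^{\rho t}W(t)+2\lambda Q.
\end{equation}

\begin{lemma}\label{l2}
\begin{itemize}
\item[(a)] Optimal chains exist, and their tails are optimal. The map $\Q$ is locally bounded and has a closed graph. If $t<t'$, then $\max\Q(t)\le\min\Q(t')$.
\item[(b)] $W$ is locally Lipschitz and vanishes at $+\infty$. Wherever it is differentiable, $W'(t)=-e^{-\rho t}y$ for every optimal chain from $t$.
\item[(c)] In an optimal chain, $a_i=\min\{L,\rho^{-1}\ln(1+\rho y_{i+1})\}$, where $y_{i+1}$ is the costate of the tail from $t_{i+1}$.
\end{itemize}
\end{lemma}

By (a), $\Q(t)$ is a singleton for all but countably many $t$. Let $Q(t):=\max\Q(t)$, and let $y(t)$ be the corresponding costate. Shortages are accounted for by the function
\begin{equation}\label{f}
f(t):=W(t)-\frac{e^{-t}}K,\qquad f'(t)=e^{-t}\Big(\frac1K-\frac{y(t)}{z(t)}\Big)\ \mbox{ a.e.}
\end{equation}

\begin{lemma}\label{l3}
Let $t\le t_c$ and $g:=K/z(t)$. Suppose $f$ is non-increasing on $[t,t_c]$ and strictly increasing on $[t_c,\infty)$. Then any schedule which waits for $t_c-t$ time units and then uses the steps of an optimal chain from $t_c$ minimizes $\V_0+g\V_1$ over all strategies. If $t_c=t$, no other schedule does.
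\end{lemma}

Lemma \ref{l2}(c) allows one to build optimal chains backwards in time. On $\RR\times(0,\infty)$ define
\begin{equation}\label{R}
R(t,y):=(\tilde t,\tilde y),\quad\mbox{where}\quad a:=\rho^{-1}\ln(1+\rho y),\quad\tilde t:=t-a,\quad\tilde y:=a+z(\tilde t).
\end{equation}
Since $a=\tilde y-z(\tilde t)$, the map $R$ is an analytic diffeomorphism onto its image.

The full chain from $t$ has costate $y_L(t):=z(t)N_L+\rho d_L$. Put $\bar y:=(e^{\rho L}-1)/\rho$. Since $\rho L<e^{\rho L}-1$, we have $\rho d_L=L/(1-e^{-\rho L})-1/\rho<\bar y$. Hence there is a unique $t_*$ with $y_L(t_*+L)=\bar y$. For $\sigma\in\RR$ define recursively
$$(T(\sigma),Y(\sigma)):=\begin{cases}(\sigma,y_L(\sigma)),&\sigma\ge t_*;\\ R(T(\sigma+L),Y(\sigma+L)),&\sigma<t_*.\end{cases}$$
For $\sigma\ge t_*$, let $\omega(\sigma)$ be the full chain from $\sigma$. For $\sigma<t_*$, let $\omega(\sigma)$ be the point $T(\sigma)$ followed by $\omega(\sigma+L)$.

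\begin{lemma}\label{l4}
\begin{itemize}
\item[(a)] The map $(T,Y)$ is continuous and injective, and $T(\sigma)\to-\infty$ as $\sigma\to-\infty$. Each $\omega(\sigma)$ is a chain with costate $Y(\sigma)$. If $\sigma<t_*$, then $T(\sigma)<t_*$, $Y(\sigma)<\bar y$, and the first step is less than $L$.
\item[(b)] Every optimal chain equals $\omega(\sigma)$ for some $\sigma$. Each set $\Q(t)$ is finite, and $\Q(t)=\{d_L\}$ for $t\ge t_*$.
\end{itemize}
\end{lemma}

\section{First threshold: $\gamma=\alpha$}\label{sec4}

Never ordering gives $\V_0=1$, so $1-\V_0$ is the saving achieved by a strategy.

\begin{theorem}\label{t1}
\begin{itemize}
\item[(a)] Suppose $0<\rho<1$ and $K<1-e^{-L}$, and put $a_K:=-\ln(1-K)$. For $d\le F(L)$,
$$1-\val_{det}(d)\le\Big(\frac d{F(a_K)}\Big)^{1/\rho},\qquad 1-\val(d)\ge\frac{1-K-e^{-L}}{F(L)}\,d.$$
Hence all sufficiently small $d$ are gap budgets.
\item[(b)] Suppose $1\le\rho\le2$. Then there are no gap budgets, whatever $K$ and $L$ are.
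\end{itemize}
\end{theorem}

In case (a), deterministic strategies obtain a vanishing fraction of the possible saving as $d\downarrow0$. So the example of \cite{P} lies exactly on the boundary of the region where its conclusion holds. The proof of (b) averages the discount factors $e^{-t_i}$ and $e^{-s_i}$ of a random schedule. It works unchanged for several holding constraints with different rates in $[\alpha,2\alpha]$.

\section{Second threshold: $\gamma=3\alpha$}\label{sec5}

For $\rho>2$ the convexity behind Theorem \ref{t1}(b) is lost, and we study the iterates of $R$ instead. For $\theta\in I:=[t_*,t_*+L]$ put
$$(T_n(\theta),Y_n(\theta)):=R^n(\theta,y_L(\theta))=(T(\theta-nL),Y(\theta-nL)).$$
It is convenient to replace the coordinate $t$ by $w:=y^2/z(t)$, and to write $w_n:=Y_n^2/z(T_n)$. In the coordinates $(y,w)$, the map $R$ extends holomorphically to a complex neighbourhood of $(0,2)$. A tilde marks the image of a quantity under $R$.

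\begin{lemma}\label{l5}
Suppose $\rho>2$.
\begin{itemize}
\item[(a)] For each small enough $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$, independent of $L$, such that $R$ maps
$$\Omega_\varepsilon:=\{(y,w)\in\mathbb C^2:\ 0<|y|<\delta,\ |\arg y|<\pi/4,\ |w-2|<\varepsilon\}$$
into itself. On this set, $1/\tilde y-1/y$ has real part at least $1/4$ and modulus at most $\rho$.
\item[(b)] Uniformly on $I$, $w_n\to2$ and $Y_n\asymp1/n$. Hence the costates of optimal chains from $t$ satisfy $y\sim\sqrt2\,e^{\lambda t}$ as $t\to-\infty$.
\item[(c)] Let $\xi$ and $\eta$ be the derivatives of $t$ and $\ln y$ along a real curve, and put $\beta:=y+|w-2|$. Near $(0,2)$, with constants depending only on $\rho$,
\begin{align*}
\tilde y&=y\,(1-\lambda y+O(\beta y)),\\
\tilde\xi&=\xi-y\eta+O(\beta y)(|\xi|+|\eta|),\\
\tilde\eta&=\eta+y\,(\lambda\xi-(\lambda+1)\eta)+O(\beta y)(|\xi|+|\eta|).
\end{align*}
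\end{itemize}
\end{lemma}

The linear system in (c) has the decay rates $1$ and $\lambda$. They exchange order at $\rho=3$.

\begin{theorem}\label{t2}
Suppose $2<\rho<3$. There is $L_0(\rho)>0$ such that, if $L\le L_0(\rho)$, there are no gap budgets for any $K$. If also $K<1-e^{-L}$, then there is $d_c>0$ such that, for all $d\le d_c$, it is optimal to wait for $\rho^{-1}\ln(d_c/d)$ time units and then follow one fixed schedule without shortages.
\end{theorem}

This is the counterpart of the waiting strategy in \cite[Theorem 5(a)]{P}, with a single initial pause.

Here is an informal reason for the change at $\rho=3$. For small $d$, order sizes grow like $de^{\lambda t}$. About $1/d$ orders are placed before the capacity is reached, at a time when $e^{-t}\asymp d^{1/\lambda}$. The alignment of the orders around that time affects $N$ by an amount of order $d^{1/\lambda}$. The alignment can be corrected by slightly stretching the earlier cycles, at a price of order $d$. For $\lambda>1$ the correction pays, and the number of early orders becomes an integer decision variable. To make this precise, introduce the closed, decreasing sets
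$$Z_n:=\{\theta\in I:\ \omega(\theta-nL)\mbox{ is optimal}\}.$$

\begin{lemma}\label{l6}
Suppose $\rho\ge3$. Then $w_n-2=O(n^{-1/\lambda})$ uniformly on $I$, and the set $Z:=\bigcap_nZ_n$ is finite. In particular, $|Z_n|\to0$.
\end{lemma}

\begin{theorem}\label{t3}
Suppose $\rho>2$, and let $L$ be arbitrary. There are a constant $C_0$ and an open set $B\subset(0,d_L)$, both depending only on $\rho$ and $L$, with the following properties.
\begin{itemize}
\item[(a)] For every $K$, a number $d>C_0K$ is a gap budget if and only if $d\in B$.
\item[(b)] If $\rho\ge3$, then zero is a limit point of $B$.
\item[(c)] $\displaystyle\lim_{x\downarrow0}\frac{|B\cap(0,x)|}x=\max\Big\{0,\;1-\frac4{(\rho-1)^2}\Big\}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c1}
\begin{itemize}
\item[(a)] Fix $\rho>0$. If $1\le\rho<3$, then for all small enough $L$ a deterministic strategy is optimal for all $K$ and $d$. Otherwise, no $L$ has this property.
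\item[(b)] For every $L$ there are $K$, $d$ and $\rho_0<3$ such that $d$ is a gap budget for all $\rho\in(\rho_0,3]$. Thus the restriction on $L$ in Theorem \ref{t2} cannot be removed.
\end{itemize}
\end{corollary}

Recall that $L$ stands for $\alpha L/D$. For a fixed physical capacity, ``small $L$'' therefore means ``small $\alpha$''.

\section{Conclusion}

Under weak discounting, the deterministic solvability of the inventory model of \cite{P} extends precisely to the range $\alpha\le\gamma<3\alpha$. For any finite capacity, $3\alpha$ is also the rate above which, as the setup cost vanishes, a positive proportion of the small budgets require randomization. We have not determined which capacities admit gap budgets when $2\alpha<\gamma<3\alpha$, nor estimated the size of $\val_{det}-\val$ for $\gamma\ge3\alpha$.

\section*{Appendix}

\pf{Lemma \ref{l1}}
(a) Almost surely $\sum_ie^{-t_i}<\infty$. Let $x_i$ be the stock just after the $i$-th order, and put $s_i:=\min\{t_i+x_i,t_{i+1}\}$, with $t_{i+1}=\infty$ after a last order. The resulting schedule has the same order times. Its stock is nowhere larger, and is positive at the same moments.

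(b) Put $u_i:=e^{-t_i}$, $v_i:=e^{-s_i}$ and $v_0:=1$, with $u_i=v_i=0$ for absent orders. The conditions
\begin{equation}\label{uv}
v_{i-1}\ge u_i\ge v_i\ge e^{-L}u_i\ge0,\qquad i=1,2,\ldots,
\end{equation}
define a convex set, compact in the product topology. Schedules are its points with $\sum_iu_i<\infty$, and
\begin{equation}\label{uvcost}
\V_0=\sum_i(Ku_i+v_{i-1}-u_i),\qquad\V_1=\sum_i\Phi(u_i,v_i),\qquad\Phi(u,v):=\int_v^ux^{\rho-1}\ln\frac xv\,dx,
\end{equation}
with $\Phi(0,0):=0$. All terms are non-negative and continuous on (\ref{uv}). So both sums are lower semicontinuous, and the constrained minimum is attained. It is at most $1$, so the minimizer is a schedule.

(c) Since $N_L(1-e^{-a_i})\le1$, the $i$-th term of the first sum in (\ref{costs}) is at most $(1-KN_L)(u_i-v_i)$. Hence $\V_0\ge\min\{1,KN_L\}$ for all strategies. Never ordering gives $(\V_0,\V_1)=(1,0)$. Ordering $L$ units at times $0,L,2L,\ldots$ gives $(KN_L,d_L)$.
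\done

\pf{Lemma \ref{l2}}
(a,b) As functions of $(a_i)\in[0,L]^\infty$, both $N$ and $Q$ are lower semicontinuous, and they are finite for the full chain. So the minimum of $zN+Q$ is attained. It is a finite concave function of $z>0$, whence $W$ is locally Lipschitz. Also $0\le W(t)\le e^{-t}N_L+e^{-\rho t}d_L$. A non-optimal tail could be replaced by a better one, so tails of optimal chains are optimal.

Local boundedness follows from $Q\le e^{\rho t}W(t)$. Suppose $t^k\to t$, and pass to a subsequence along which the steps of given optimal chains from $t^k$ converge. By lower semicontinuity and the continuity of $W$, the limit is optimal, and both $N$ and $Q$ converge to their values at the limit. Hence the graph of $\Q$ is closed.

Let $(N,Q)$ and $(N',Q')$ be optimal for $z<z'$. Then $z(N-N')\le Q'-Q\le z'(N-N')$, which gives $N\ge N'$ and $Q\le Q'$. Finally, for an optimal chain from $t$, the function $r\mapsto e^{-r}N+e^{-\rho r}Q$ touches $W$ from above at $t$. This gives the formula for $W'$.

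(c) Vary $a_i$ with the other steps fixed. The derivative of the cost is
$$e^{-\rho t_{i+1}}\big((e^{\rho a_i}-1)/\rho-y_{i+1}\big).$$
It must be non-negative if $a_i<L$ and non-positive if $a_i>0$. Since $y_{i+1}>0$, the assertion follows.
\done

\pf{Lemma \ref{l3}}
By Lemma \ref{l1}(a), it suffices to compare schedules. For $0\le s-r\le L$ put
$$c(r,s):=e^{-r}+e^{-\rho r}F(s-r)-(e^{-r}-e^{-s})/K.$$
By (\ref{costs}),
\begin{equation}\label{lag}
\frac{e^{-t}}K(\V_0+g\V_1-1)=\sum_ic(t+t_i,t+s_i).
\end{equation}
The definition of $W$ gives $c(r,s)\ge f(r)-f(s)$. The sum of $c$ along a chain from $r$ equals $f(r)$ exactly when the chain is optimal.

For $r\ge t$ put $\hat f(r):=f(\max\{r,t_c\})\le f(r)$. We claim that $c(r,s)\ge\hat f(r)-\hat f(s)$. This is clear if $s\ge t_c$. If $s<t_c$, put $a:=s-r$. The function $e^rc(r,r+a)$ is non-increasing in $r$, and $c(t_c-a,t_c)\ge f(t_c-a)-f(t_c)\ge0$. Hence $c(r,s)\ge0$, as claimed.

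The function $\hat f$ is non-decreasing and goes from $f(t_c)$ to $0$. The intervals $[t+t_i,t+s_i]$ do not overlap. So (\ref{lag}) is at least $f(t_c)$, and the stated schedules attain this value. If $t_c=t$, then $\hat f$ is strictly increasing, and equality forces the intervals to cover $[t,\infty)$. They then form a chain, which must be optimal.
\done

\pf{Lemma \ref{l4}}
(a) We have $\rho F(a)=a-(1-e^{-\rho a})/\rho$. So the costates $y_0$ of a chain and $y_1$ of its tail from $t_1$ satisfy
\begin{equation}\label{rec}
y_0=z(t_0)+a_0+e^{-\rho a_0}\big(y_1-(e^{\rho a_0}-1)/\rho\big).
\end{equation}
When the last term vanishes, $(t_0,y_0)=R(t_1,y_1)$. For the full chain from $t_*$ this gives
\begin{equation}\label{glue}
R(t_*+L,\bar y)=(t_*,y_L(t_*)),\qquad z(t_*)+L=y_L(t_*)<\bar y.
\end{equation}
The first equality shows that $(T,Y)$ is continuous.

Since $y_L'\le(\rho-1)y_L$, the function $\theta-\rho^{-1}\ln(1+\rho y_L(\theta))$ is strictly increasing. Hence $T(\sigma)<t_*$ on $[t_*-L,t_*)$, and so for all $\sigma<t_*$. If $\sigma<t_*$ and $Y(\sigma+L)<\bar y$, then the new step is less than $L$, and $Y(\sigma)<z(t_*)+L<\bar y$. By induction this holds for all $\sigma<t_*$. So $\omega(\sigma)$ is a chain, and its costate is $Y(\sigma)$ by (\ref{rec}).

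As $Y\ge z(T)$, each application of $R$ lowers $t$ by at least $\rho^{-1}\ln(1+\rho z(t))$. Therefore $T(\sigma)\to-\infty$. Suppose $\sigma<\sigma'$ have the same image under $(T,Y)$. Since $R$ is injective, we may add $L$ to both until $\sigma'\ge t_*$. Then $T(\sigma)<T(\sigma')$, a contradiction.

(b) In an optimal chain $y_i\ge z(t_i)\to\infty$. By Lemma \ref{l2}(c), there is a smallest $m$ such that the tail from $t_m$ is full. The same lemma gives $y_L(t_m+L)\ge\bar y$, so $t_m\ge t_*$ and this tail is $\omega(t_m)$. If $m\ge1$, then $a_{m-1}<L$, so $t_m<t_*+L$. Lemma \ref{l2}(c) and part (a) now identify the longer tails as $\omega(t_m-L),\ldots,\omega(t_m-mL)$.

In particular, the only optimal chain from $t\ge t_*$ is full. On each interval $[t_*-nL,t_*-(n-1)L]$, the function $T$ is the restriction of a non-constant analytic function on $\RR$. Together with (a), this shows that $T(\sigma)=t$ has finitely many solutions.
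\done

\pf{Theorem \ref{t1}}
(a) In (\ref{costs}), only orders with $a_i>a_K$ make a positive saving. For a feasible schedule, therefore,
$$1-\V_0\le\sum_{i:\,a_i>a_K}e^{-t_i}\le\Big(\sum_{i:\,a_i>a_K}e^{-\rho t_i}\Big)^{1/\rho}\le\Big(\frac d{F(a_K)}\Big)^{1/\rho}.$$
For the second bound, place a single order of size $L$ at time zero with probability $d/F(L)$, and otherwise never order.

(b) Let $0<v\le u$, $a:=\ln(u/v)$ and $r:=\rho-1\in[0,1]$. Then
$$\Phi_{uu}=u^{\rho-2}(1+ra),\qquad\Phi_{uv}=-\frac{u^{\rho-1}}v,\qquad\Phi_{vv}=\frac{u^\rho}{\rho v^2}(1+re^{-\rho a}),$$
$$\Phi_{uu}\Phi_{vv}-\Phi_{uv}^2=\frac{ru^{2\rho-2}}{\rho v^2}\big[(1+ra)e^{-\rho a}-(1-a)\big].$$
Since $(1+x)e^{-x}$ decreases for $x\ge0$, we have $(1+ra)e^{-\rho a}\ge(1+a)e^{-2a}\ge1-a$. The last inequality is trivial for $a\ge1$, and for $a<1$ it says $\ln\frac{1+a}{1-a}\ge2a$. So $\Phi$ is convex on the cone $0\le e^{-L}u\le v\le u$.

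Given a random schedule with $\V_0<\infty$, replace each $u_i$ and $v_i$ by its expectation. Conditions (\ref{uv}) are preserved. By (\ref{uvcost}) and Jensen's inequality, $\V_0$ is unchanged and $\V_1$ does not increase. Now apply Lemma \ref{l1}(a).
\done

\pf{Lemma \ref{l5}}
Put $\tilde z:=z(\tilde t)=(y^2/w)e^{-2\lambda a}$ and $\chi(a):=\big(\frac{\rho a/2}{\sinh(\rho a/2)}\big)^2$. From $\tilde w=(a+\tilde z)^2/\tilde z$ and $y=(e^{\rho a}-1)/\rho$ we get the exact formula
\begin{equation}\label{w}
\tilde w=we^{-a}\chi(a)+2a+\tilde z.
\end{equation}
Since $a=y-\rho y^2/2+O(y^3)$ and $\chi(a)=1-\rho^2a^2/12+O(a^4)$, near $(0,2)$ we have
\begin{align}
\tilde y&=y-(\rho/2-1/w)y^2+O(y^3),\label{ey}\\
e^a(\tilde w-2)&=w-2+(1+1/w-\rho^2w/12)\,y^2+O(y^3).\label{ew}
\end{align}

(a) By (\ref{ey}), $1/\tilde y-1/y=\lambda+O(\varepsilon)$ on $\Omega_\varepsilon$, and $1/2<\lambda<\rho$. For small $\varepsilon$ this increment satisfies the stated bounds and lies in the sector $|\arg|<\pi/4$. Hence $|\arg\tilde y|<\pi/4$ and $|\tilde y|\le|y|$. Next, $\mathrm{Re}\,y\ge|y|/\sqrt2$, so $|e^{-a}|\le1-|y|/2$. By (\ref{ew}),
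$$|\tilde w-2|\le\varepsilon(1-|y|/2)+O(|y|^2),$$
which is less than $\varepsilon$ if $\delta$ is small enough.

(b) Fix $\theta$ and put $a_n:=T_n-T_{n+1}$, so that $\sum_na_n=\infty$. The sequence $Y_n$ is bounded and $z(T_n)\to0$. By (\ref{R}), the upper limit $\ell$ of $Y_n$ satisfies $\ell\le\rho^{-1}\ln(1+\rho\ell)$. So $Y_n\to0$ and $a_n\sim Y_n$.

Put $h_n:=1-e^{-a_n}\chi(a_n)\in(0,1)$. Then $h_n\sim a_n$, and (\ref{w}) reads
$$w_{n+1}=(1-h_n)w_n+h_n\cdot\frac{2a_n+z(T_{n+1})}{h_n}.$$
As $\sum_nh_n=\infty$, the lower and upper limits of $w_n$ lie between those of the last fraction. This gives $\liminf w_n\ge2$. Then $z(T_{n+1})\le Y_n^2/w_n=o(a_n)$, and so $w_n\to2$.

Thus every orbit enters each $\Omega_\varepsilon$. These sets are open and invariant and $I$ is compact, so the entrance time is bounded on $I$. The uniform statements now follow from (a), and the last one from Lemma \ref{l4}(b).

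(c) The first relation follows from (\ref{ey}). Differentiating (\ref{R}) gives
$$\tilde\xi=\xi-\frac{y\eta}{1+\rho y},\qquad\tilde y\tilde\eta=\frac{y\eta}{1+\rho y}+2\lambda\tilde z\tilde\xi.$$
Now use $y/\tilde y=1+\lambda y+O(\beta y)$, $\tilde z/\tilde y=y/2+O(\beta y)$ and $\rho-\lambda=\lambda+1$.
\done

\pf{Theorem \ref{t2}}
Here $1/2<\lambda<1$. Put $r:=(1-\lambda)/2$ and $P:=\eta/\xi$, and consider the conditions
\begin{equation}\label{cone}
(y,w)\in\Omega_\varepsilon,\qquad\xi>0,\qquad|P-\lambda|\le r.
\end{equation}
Under them, $r\le1-P<1$, and Lemma \ref{l5}(c) gives $\tilde\xi=\xi(1+O(y))$ and
$$\tilde P-\lambda=(P-\lambda)\big(1-y(1-P)\big)+O(\varepsilon y).$$
So $|\tilde P-\lambda|\le r-r^2y+O(\varepsilon y)$. Fix $\varepsilon$, depending only on $\rho$, so small that $R$ preserves (\ref{cone}).

As $L\downarrow0$, we have $\bar y\sim L$, $\rho d_L\sim L/2$ and $N_L\sim1/L$. By the definition of $t_*$, it follows that $z(\theta)\sim L^2/2$ uniformly on $I$. Along the curve $(\theta,y_L(\theta))$, $\theta\in I$, we therefore have
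$$y\sim L,\qquad w\to2,\qquad\xi=1,\qquad P=2\lambda zN_L/y\to\lambda.$$
For small $L$, conditions (\ref{cone}) hold on this curve, and hence on all its images under $R$.

Thus $T$ is strictly increasing. By Lemmas \ref{l4}(b) and \ref{l2}(a), the optimal chain from each $t$ is unique, and $Q(t)$, $y(t)$ are continuous. The ratio $y(t)/z(t)$ is strictly decreasing. Indeed, for $t<t_*$ its logarithmic derivative on each arc is $P-2\lambda<0$, and for $t\ge t_*$ it equals $N_L+\rho d_L/z(t)$. Its limits at $-\infty$ and $+\infty$ are $\infty$ and $N_L$.

By Lemma \ref{l1}(c), we may assume $N_L<1/K$ and $d\le d_L$. Let $t_c$ solve $y(t_c)/z(t_c)=1/K$, and put $d_c:=Q(t_c)$. By (\ref{f}), Lemma \ref{l3} applies to every $t$, with $\max\{t,t_c\}$ in place of $t_c$. It gives a schedule minimizing $\V_0+g\V_1$, with
$$\V_1=e^{-\rho(t_c-t)}d_c\ \mbox{ if }t\le t_c,\qquad\V_1=Q(t)\ \mbox{ if }t\ge t_c.$$
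This continuous function of $t$ takes every value in $(0,d_L]$. A minimizer of $\V_0+g\V_1$ with $\V_1=d$ is optimal in (\ref{prob}).
\done

\pf{Lemma \ref{l6}}
We construct a function preserved by $R$, and show that it is constant on $Z$ but not on $I$.

{\sl Step 1: a first integral.} Fix a small $\varepsilon$. On $\Omega_\varepsilon$, using principal branches, put
$$\En_0(y,w):=(w-2)\,w^{1/(2\lambda)}y^{-1/\lambda},\qquad\En_n:=\En_0\circ R^n.$$
At real points, the factor $w^{1/(2\lambda)}y^{-1/\lambda}$ equals $e^{-t}$, so $R$ multiplies it by $e^a$. By analytic continuation this holds on all of $\Omega_\varepsilon$. Let $y_n$ be the $y$-coordinates along an orbit in $\Omega_\varepsilon$. By Lemma \ref{l5}(a), $1/|y_n|\ge1/(2|y_0|)+n/4$.

If $\rho>3$, then (\ref{ew}) gives $|\En_{n+1}-\En_n|\le C|y_n|^{2-1/\lambda}$, and $2-1/\lambda>1$. If $\rho=3$, the coefficient of $y^2$ in (\ref{ew}) vanishes at $w=2$, so
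$$|\En_{n+1}-\En_n|\le C|y_n|^2(1+|\En_n|).$$
In this case we also have $\sum_n|y_n|^2=O(|y_0|)$ and $|\En_0|=O(1/|y_0|)$. In both cases $\En_n$ converges locally uniformly to a holomorphic function $\En$, and $|\En_n-\En_0|$ is bounded uniformly in $n$ and on $\Omega_\varepsilon$. With Lemma \ref{l5}(b), this proves $w_n-2=O(n^{-1/\lambda})$.

As a real point $(y,w)$ tends to $(0,2)$, we have $\partial_w\En_0\to\infty$, while $\partial_w(\En-\En_0)$ stays bounded by Cauchy's estimate. So $\nabla\En\ne0$ at the real points of $\Omega_\varepsilon$ close enough to $(0,2)$. The identity $\En\circ R=\En$ extends $\En$ analytically to the open set of real points whose orbits enter $\Omega_\varepsilon$. By Lemma \ref{l5}(b), this set contains the arc $\{(\theta,y_L(\theta)):\theta\in I\}$. Since $R$ is a local diffeomorphism, $\nabla\En\ne0$ on that arc. Write $\En(\theta):=\En(\theta,y_L(\theta))$. This function is analytic on a neighbourhood of $I$.

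{\sl Step 2: $\En(\theta)$ is not constant.} By (\ref{glue}), the arc and its image under $R$ meet at $(t_*,y_L(t_*))$. Put $\kappa:=e^{-\rho L}y_L'(t_*+L)>0$ and $z':=z'(t_*)$. Differentiating (\ref{rec}) for full chains shows that the arc has tangent $(1,z'+\kappa)$ there. Differentiating (\ref{R}) shows that its image has tangent $(1-\kappa,\,\kappa+z'(1-\kappa))$. The determinant of these two vectors is $\kappa^2\ne0$. If $\En$ were constant on the arc, it would be constant on the image too, and $\nabla\En$ would vanish at their common point. This contradicts Step 1.

{\sl Step 3: optimal orbits alternate.} Take distinct $\theta,\theta'\in Z\cap[t_*,t_*+L)$. Suppose $T_n(\theta)=T_m(\theta')$. Then the point $T_{n+1}(\theta)$ followed by $\omega(\theta'-mL)$ is an optimal chain whose first step is less than $L$. Lemma \ref{l2}(c) gives $Y_m(\theta')=Y_n(\theta)$, contrary to the injectivity of $(T,Y)$. So the two sequences have no common term.

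Next, suppose $r<r'<s'<s$, where $r,s$ are consecutive terms of one sequence and $r',s'$ of the other. Exchange the tails, going from $r$ to $s'$ and from $r'$ to $s$. Both new steps are admissible. The mixed derivative of $e^{-\rho r}F(s-r)$ in $r$ and $s$ is $-e^{-\rho r}$. So the total cost of the two chains falls by $(s-s')\int_r^{r'}e^{-\rho x}dx>0$, contrary to their optimality.

Hence the two sequences eventually alternate: for some integer $j$ and all large $n$,
\begin{equation}\label{alt}
T_{n+j+1}(\theta)<T_n(\theta')<T_{n+j}(\theta).
\end{equation}

{\sl Step 4: $\En(\theta)=\En(\theta')$.} Put $\varphi_n:=e^{-\lambda T_n(\theta)}$, and let primes refer to $\theta'$. Since $Y_n=\sqrt{w_n}/\varphi_n$, formula (\ref{R}) gives
$$\varphi_{n+1}-\varphi_n=\Psi(w_n,1/\varphi_n),\qquad\Psi(w,x):=\frac{(1+\rho x\sqrt w)^{\lambda/\rho}-1}x.$$
The function $\Psi$ is analytic near $(2,0)$, and $\Psi(w,0)=\lambda\sqrt w$. So $\varphi_n\sim\varphi_n'\sim\sqrt2\lambda n$. By (\ref{alt}), the sequence $\varphi_n-\varphi_n'$ is bounded. Its increments therefore equal
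$$(\Psi_w(2,0)+o(1))(w_n-w_n')+O(n^{-2}).$$
By Step 1, $w_n-w_n'=\varphi_n^{-1/\lambda}(\En(\theta)-\En(\theta')+o(1))$. Since $\lambda\ge1$, the series $\sum_n\varphi_n^{-1/\lambda}$ diverges. Boundedness thus forces $\En(\theta)=\En(\theta')$.

A non-constant analytic function takes each value finitely often on the compact interval $I$. Hence $Z$ is finite.
\done

\pf{Theorem \ref{t3}}
By Lemma \ref{l5}(b), $Q(t)\le y(t)/\rho\to0$ as $t\to-\infty$. Also $\Q(t_*)=\{d_L\}$. By Lemma \ref{l2}(a), the intervals $[\min\Q(t),\max\Q(t)]$, $t\le t_*$, cover $(0,d_L]$. Put
$$B:=(0,d_L]\setminus\bigcup_t\Q(t)=\bigcup_t\Big([\min\Q(t),\max\Q(t)]\setminus\Q(t)\Big).$$
The two expressions agree by monotonicity. The set $B$ is open because each $\Q(t)$ is finite.

(a) By Lemma \ref{l1}(c), assume $d<d_L$. Choose $t\le t_*$ with $\min\Q(t)\le d\le Q(t)$. By Lemma \ref{l5}(b), there is $C_1$ such that $y(r)\le C_1e^{\lambda r}$ for all $r\le t_*$. So $d\le C_1e^{\lambda t}$. As $y/z$ decreases on $[t_*,\infty)$, for all $r\ge t$ we obtain
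$$y(r)/z(r)\le C_1e^{-\lambda t}\le C_1^2/d.$$
Put $C_0:=C_1^2$. If $d>C_0K$, then $f$ is strictly increasing on $[t,\infty)$ by (\ref{f}). By Lemma \ref{l3}, the schedules minimizing $\V_0+g\V_1$ are exactly the shifted optimal chains from $t$.

A lottery between two of them has $\V_1=d$, and so is optimal in (\ref{prob}). Since $g>0$, a strategy is therefore optimal if and only if it minimizes $\V_0+g\V_1$ and has $\V_1=d$. By Lemma \ref{l1}(a), a deterministic optimal strategy exists if and only if $d\in\Q(t)$, that is, $d\notin B$.

(b) Otherwise $\Q(t)$ is a singleton for all sufficiently negative $t$. By (\ref{yQ}) and Lemma \ref{l4}, the optimal chain from such $t$ is $\omega(\sigma(t))$ for a unique $\sigma(t)$. The function $\sigma(\cdot)$ is locally bounded and has a closed graph, so it is continuous. It tends to $-\infty$ with $t$, and hence takes all sufficiently negative values. Then $Z=I$, contrary to Lemma \ref{l6}.

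(c) Put $\nu:=\min\{\lambda,1\}$ and $\bar\nu:=\max\{\lambda,1\}$. With derivatives taken in $\theta$, let
$$\xi_n:=T_n',\qquad\eta_n:=Y_n'/Y_n,\qquad p_n:=\eta_n-\nu\xi_n.$$

{\sl Step 1: slopes of the arcs.} We show that for each $\varepsilon>0$ there are numbers $c_n$ such that
\begin{equation}\label{slope}
|p_n|\le\varepsilon|\xi_n|+c_nY_n\ \mbox{ on $I$ for all large }n,\qquad c_n|Z_n|\to0.
\end{equation}

Let $\lambda\ne1$ and $q_n:=\eta_n-\bar\nu\xi_n$. By Lemma \ref{l5}(c),
$$p_{n+1}=(1-\bar\nu Y_n)p_n,\qquad q_{n+1}=(1-\nu Y_n)q_n,$$
up to errors of modulus at most $b_nY_n(|p_n|+|q_n|)$. Here $b_n$ is a constant multiple of $\sup_I(Y_n+|w_n-2|)$, so $b_n\to0$. Take $\varepsilon_1\in(0,1/2]$ and put $G_n:=|p_n|-\varepsilon_1|q_n|$. For all large $n$ we have $4b_n\le\varepsilon_1(\bar\nu-\nu)$, and so
\begin{align*}
G_{n+1}&\le(1-\bar\nu Y_n+2b_nY_n)|p_n|-\big(\varepsilon_1(1-\nu Y_n)-2b_nY_n\big)|q_n|\\
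&\le(1-\bar\nu Y_n+2b_nY_n)\,G_n.
\end{align*}
With $G_n^+:=\max\{G_n,0\}$, the first relation of Lemma \ref{l5}(c) gives
$$\frac{G_{n+1}^+}{Y_{n+1}}\le\big(1-(\bar\nu-\lambda)Y_n+O(b_nY_n)\big)\frac{G_n^+}{Y_n}.$$
Put $c_n:=2\sup_IG_n^+/Y_n$. If $\lambda<1$, then $c_n\to0$, because $Y_n\asymp1/n$. If $\lambda>1$, then $b_nY_n=O(n^{-1-1/\lambda})$ by Lemma \ref{l6}, so $c_n$ is bounded, and $|Z_n|\to0$. Finally, $|q_n|\le|p_n|+(\bar\nu-\nu)|\xi_n|$ implies
$$|p_n|\le2\varepsilon_1(\bar\nu-\nu)|\xi_n|+c_nY_n.$$
This gives (\ref{slope}) for small $\varepsilon_1$.

Let $\lambda=1$. By Lemmas \ref{l5}(c) and \ref{l6},
$$p_{n+1}=(1-Y_n)p_n,\qquad\xi_{n+1}=(1-Y_n)\xi_n-Y_np_n,$$
up to errors $O(n^{-2})(|p_n|+|\xi_n|)$, and $Y_{n+1}=Y_n(1-Y_n+O(n^{-2}))$. Hence $(|p_n|+n^{-1/2}|\xi_n|)/Y_n$ grows at most by the factor $1+O(n^{-3/2})$ at step $n$, and is bounded uniformly on $I$. As $|Z_n|\to0$, (\ref{slope}) holds with constant $c_n$.

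{\sl Step 2: from the arcs to $y(t)$.} Remove the endpoints of the arcs $(T_n,Y_n)$, $n\ge1$, and the finitely many zeros of each $\xi_n$. What remains consists of countably many graphs of smooth functions of $t$. For all but countably many $t<t_*$, the point $(t,y(t))$ lies on one of them. By (\ref{yQ}), $y(\cdot)$ is differentiable almost everywhere. Its derivative agrees almost everywhere with the slope $Y_n\eta_n/\xi_n$ of the graph on which it lies.

Almost every $r<t_*$ equals $T_n(\theta)$ for exactly one pair $(n,\theta)$ with $\theta\in Z_n$. By a change of variables and (\ref{slope}), for sufficiently negative $t$,
$$\int_{-\infty}^t|y'-\nu y|\,dr\le\sum_n\int_{Z_n\cap\{T_n\le t\}}Y_n|p_n|\,d\theta\le\varepsilon\int_{-\infty}^ty\,dr+C\sum_{n\ge n(t)}\frac{c_n|Z_n|}{n^2},$$
where $n(t)$ is the least $n$ with $\min_IT_n\le t$. By Lemma \ref{l5}(b), $n(t)\asymp e^{-\lambda t}$, so the last sum is $o(y(t))$. Also $\int_{-\infty}^ty\,dr\sim y(t)/\lambda$. Since $\varepsilon$ is arbitrary,
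\begin{equation}\label{ac}
\int_{-\infty}^ty'(r)\,dr\sim\frac\nu\lambda\,y(t)\qquad\mbox{as }t\to-\infty.
\end{equation}

{\sl Step 3: the density.} Put $M(t):=e^{\rho t}W(t)$. By Lemmas \ref{l2}(b) and \ref{l5}(b),
$$M(t)=e^{\rho t}\int_t^\infty e^{-\rho r}y(r)\,dr\sim\frac{y(t)}{\lambda+1}.$$
By (\ref{yQ}), both $\min\Q(t)$ and $\max\Q(t)$ are then equivalent to $y(t)/(2\lambda+2)$.

Given a small $x>0$, choose $t$ with $\min\Q(t)\le x\le\max\Q(t)$. Then $t\to-\infty$ as $x\downarrow0$. The set $(0,x)\setminus B$ differs from the image $Q((-\infty,t])$ by a countable set. By Step 2 and (\ref{yQ}), the graph of $Q(\cdot)$ is covered by countably many points and graphs of locally Lipschitz functions. So the monotone function $Q(\cdot)$ maps null sets to null sets, and the measure of its image is the integral of its derivative. By (\ref{yQ}) and (\ref{ac}),
$$|(0,x)\setminus B|=\int_{-\infty}^tQ'\,dr=\frac1{2\lambda}\Big(\int_{-\infty}^ty'\,dr-M(t)\Big)\sim\frac{y(t)}{2\lambda}\Big(\frac\nu\lambda-\frac1{\lambda+1}\Big).$$
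Dividing by $x\sim y(t)/(2\lambda+2)$, we obtain the limit $(\nu(\lambda+1)-\lambda)/\lambda^2$. It equals $1$ if $\lambda\le1$, and $1/\lambda^2=4/(\rho-1)^2$ if $\lambda>1$.
\done

\pf{Corollary \ref{c1}}
(a) Combine Theorems \ref{t1}, \ref{t2} and \ref{t3}(a,b).

(b) For $\rho=3$, Theorem \ref{t3} provides $K$, $d$ and a feasible strategy $\pi$ with $\V_0(\pi)<\val_{det}(d)$. Lowering $\rho$ increases $\V_1$, so it cannot lower $\val_{det}(d)$. On the other hand, $\V_1(\pi)$ is continuous in $\rho$, because the stock is bounded. So $\pi$ can be kept feasible by mixing it with never ordering, with a weight that tends to zero as $\rho\uparrow3$. The strict inequality therefore persists for $\rho$ close to $3$.
\done

\begin{thebibliography}{99}
\bibitem{AL} S. Aubry and P.Y. Le Daeron. The discrete Frenkel--Kontorova model and its extensions. I. {\it Physica D} 8 (1983), 381--422.
\bibitem{Don} W.A. Donaldson. Inventory replenishment policy for a linear trend in demand: an analytical solution. {\it Oper. Res. Quart.} 28 (1977), 663--670.
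\bibitem{FP} E.A. Feinberg and A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. {\it SIAM J. Control Optim.} 57 (2019), 163--191.
\bibitem{FS} E.A. Feinberg and A. Shwartz. Constrained Markov decision models with weighted discounted rewards. {\it Math. Oper. Res.} 20 (1995), 302--320.
\bibitem{Hak} M. Hakim. Analytic transformations of $(\mathbb C^p,0)$ tangent to the identity. {\it Duke Math. J.} 92 (1998), 403--428.
\bibitem{P} A. Piunovskiy. Constrained optimal impulse control and inventory model. arXiv:2602.07178 (2026).
\bibitem{PZ1} A. Piunovskiy and Y. Zhang. Linear programming approach to optimal impulse control problems with functional constraints. arXiv:1910.01098 (2019).
\bibitem{PZ2} A. Piunovskiy and Y. Zhang. Gradual-impulsive control for continuous-time Markov decision processes with total undiscounted costs and constraints: linear programming approach via a reduction method. arXiv:2112.02674 (2021).
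\bibitem{PZ3} A. Piunovskiy and Y. Zhang. Primal-dual programs for the constrained optimal impulse control: discounted model. arXiv:2504.18387 (2025).
\bibitem{WW} H.M. Wagner and T.M. Whitin. Dynamic version of the economic lot size model. {\it Management Sci.} 5 (1958), 89--96.
\end{thebibliography}

\end{document}
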